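# Reinforcement Learning in the Database Signaling Game with Answer Lists of Any Length

Claude

*Autonomous unpublished manuscript*

## Abstract

A query interface usually answers an ambiguous query with a list of $k$ entities. Termehchy and Touri proposed to sample this list according to the product of learned weights, and to reinforce either the whole list or the clicked entity. For $k=1$ and a fixed user, they proved that the payoff is a submartingale. We analyze product sampling of $k$ distinct entities for every $k$ below the number of entities.

We give a reinforcement rule that equals theirs for $k=1$ and makes the payoff a submartingale for every $k$, even if the user reinforces her queries at the same time. Up to a common step size, it is the only way of reinforcing the clicked entity that improves the expected payoff for every prior. Whenever the user's strategy converges, the payoff converges almost surely to that of the best lists. For a fixed user we also find the rate.

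For each $k\ge2$, both original rules can fail to give a submartingale. For a fixed user we prove that they still converge almost surely, and we identify their limits. As $k\to\infty$, their worst-case limiting fractions of the optimal payoff are $3/4+O(1/k)$ for click reinforcement and $(1+o(1))/\sqrt k$ for whole-list reinforcement.

## 1 Introduction

A query rarely determines the entity that its author wants. A user who asks for an Italian restaurant downtown may have any of a dozen places in mind. Hence, the interface shows several candidates and learns from the one she selects. Ideally, each interaction should improve the interface on average, and the interface should eventually show the best list for each query.

Termehchy and Touri [14] model this interaction as a signaling game and let the interface learn by Roth–Erev reinforcement. Their main theorem says that, for a fixed user, the probability of a successful interaction is a submartingale, and therefore converges almost surely. Their mechanism is stated for lists of $k$ entities. Their proof assumes $k=1$, and they remark that the analysis extends to longer lists. They leave the limiting behavior open.

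Longer lists create two difficulties. An entity can occupy only one position, so its chance of being shown is no longer proportional to its weight. Moreover, if a successful list is reinforced as a whole, irrelevant entities are rewarded for appearing next to relevant ones.

In this paper we remove the assumption $k=1$. Throughout, a list consists of $k$ distinct entities out of $m>k$, and its probability is proportional to the product of their weights. Our results are as follows.

- We introduce the *balanced rule*, which is the rule of [14] when $k=1$. Its payoff is a submartingale for every $k$, for a fixed user and for a user who simultaneously reinforces her successful queries (Theorem 5.2). Among rules that raise only the clicked weight, its increments are forced up to a common factor (Proposition 5.4).
- Under this rule, the payoff converges almost surely to the best-response payoff whenever the user's strategy converges (Theorem 5.6). For a fixed user, the loss on a query with at least $k$ relevant entities either vanishes or follows an exact power law. With fewer relevant entities, it decays at least exponentially (Theorem 5.7).
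- For a fixed user, the two rules of [14] converge almost surely for every $k$ (Theorem 5.10). For each $k\ge2$, however, their payoff can end almost surely below its initial value (Corollary 5.11). Thus the submartingale theorem does not extend to these rules.
- For a fixed user, we bound the limiting payoff of these two rules. The worst-case bounds are sharp as $k\to\infty$ (Corollary 5.14).

## 2 Related Work

McCamish et al. [11] extend [14] to graded rewards and to users who adapt on a slower time scale, and prove that the payoff converges almost surely. Hu, Skyrms, and Tarrès [10] prove the submartingale property when both players learn and the intents are equally likely. The payoffs analyzed in these papers involve one answer per query. Our drift formula holds for every list length and prior. It reduces to the formulas of [14] and [10] in their settings. We model graded relevance through click probabilities, whereas [11] uses real-valued rewards.

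For $k=1$ and a fixed user, each query defines a randomly reinforced urn. Optimality of such learners and their exact growth rates are known [2, 18], so Theorem 5.7 is new only for $k\ge2$. Yang et al. [16] allow several balls to be drawn at once. Colors may repeat in their samples, and each drawn ball is reinforced according to its own color. Our lists cannot repeat an entity.

Rules that improve the expected payoff in every environment are called absolutely expedient. Börgers, Morales, and Sarin [4] study them for the choice of one action. Treating each list as an action would require $\binom mk$ weights per query, while we keep $m$. Our increment is related to the inverse-probability weighting used in bandits with multiple plays [15]. That work concerns regret, and we do not claim to improve its bounds.

Our list distribution is Hájek's rejective sampling [8], and Lemma 3.1(b) is due to Yu [17]. The log-concavity in Lemma 5.8 is a special case of a result of Abdolazimi and Oveis Gharan [1]. Concave potentials have been used to analyze other urns [3, 19], and relative entropy is a classical Lyapunov function for replicator dynamics [9]. Our constant $3/4$ comes from the same quadratic inequality as the price of anarchy in routing with linear costs [13]. We know of no earlier analysis of the list processes studied here.

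## 3 Framework

### 3.1 Basic Definitions

We identify intents and entities with $[m]=\{1,\dots,m\}$, and queries with $[n]$. Fix $1\le k<m$. A *list* is a $k$-element subset of $[m]$. For $x\in\mathbb R^m$ and $E\subseteq[m]$, write
$$x(E)=\sum_{\ell\in E}x_\ell,\qquad x^E=\prod_{\ell\in E}x_\ell,\qquad e_s(x)=\sum_{|E|=s}x^E,$$
with $e_0=1$ and $e_{-1}=0$. Let $x_{-\ell}$ be $x$ with its $\ell$th coordinate set to zero. The all-ones vector is $\mathbf 1$.

If $x\ge0$ has at least $s$ positive coordinates, let $\mu^s_x(E)=x^E/e_s(x)$ for $|E|=s$. Under this law, entity $\ell$ is included with probability
$$\rho^s_\ell(x)=\frac{x_\ell\, e_{s-1}(x_{-\ell})}{e_s(x)}.$$
We abbreviate $\mu=\mu^k$, $\rho=\rho^k$, $\sigma=\rho^{k-1}$, and $W=e_k/e_{k-1}$. The entries of $\rho$ sum to $k$, those of $\sigma$ sum to $k-1$, and
$$1-\sigma_\ell=\frac{e_{k-1}(x_{-\ell})}{e_{k-1}(x)},\qquad \rho_\ell=\frac{x_\ell(1-\sigma_\ell)}{W}.\tag{1}$$
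We say that $h$ is *ordered like* $x$ if $(h_i-h_\ell)(x_i-x_\ell)\ge0$ for all $i,\ell$.

**Lemma 3.1** *For $s\in[k]$, the following hold wherever the quantities are defined.*

*(a) $W$ is nondecreasing in each coordinate, $\rho^s_\ell$ is nonincreasing in $x_i$ for $i\ne\ell$, and $\sigma_\ell\le\rho_\ell$.*

*(b) If $x_i\ge x_\ell$, then $\rho^s_i\ge\rho^s_\ell$. If $h$ is ordered like $x$, then $h\cdot\rho^s/s$ is nonincreasing in $s$.*

**Proof:** By continuity we may assume $x>0$. Put $W_s=e_s/e_{s-1}$. The derivative $\partial_iW_s$ has the sign of $e_{s-1}(x_{-i})^2-e_s(x_{-i})e_{s-2}(x_{-i})$, which is nonnegative by Newton's inequalities. These inequalities also give $W_s\le W_{s-1}$ for $s\ge2$. Part (a) follows from
$$\rho^s_\ell=\frac{x_\ell}{x_\ell+W_s(x_{-\ell})}.$$

If $x_i\ge x_\ell$, symmetry and monotonicity give $W_s(x_{-i})\le W_s(x_{-\ell})$, and hence $\rho_i^s\ge\rho^s_\ell$. For $s<k$, it also follows that the ratio $\rho^{s+1}_\ell/\rho^s_\ell=W_s(x_{-\ell})/W_{s+1}(x)$ is ordered oppositely to $h$. Chebyshev's sum inequality, with weights $\rho^s/s$, completes the proof. □

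We use three standard facts about a filtration $\{\mathcal F_t\}$.

- **(F1)** Let $Y_t\ge0$ be uniformly bounded and $\mathcal F_{t+1}$-measurable. Almost surely, $\sum Y_t$ and $\sum\mathbb E(Y_t\mid\mathcal F_t)$ converge or diverge together. When they diverge, the ratio of their partial sums tends to one [7].
- **(F2)** A square-integrable martingale converges almost surely on the event that the conditional variances of its increments are summable [6].
- **(F3)** Let $V_t,A_t,B_t\ge0$ be adapted, with $\mathbb E(V_{t+1}\mid\mathcal F_t)\le V_t-A_t+B_t$ and $\sum B_t<\infty$ almost surely. Then, almost surely, $V_t$ has a finite limit and $\sum A_t<\infty$ [12].

### 3.2 A Signaling Game Model with Lists

The user has intent $i$ with probability $\pi_i>0$ and submits query $j$ with probability $P_{ij}$. The database keeps a positive $n\times m$ weight matrix $R$, with rows $R_j$. It answers query $j$ with a list drawn from $\mu_{R_j}$.

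Let $Q_j$ be $R_j$ normalized to sum to one. In [14], a set $E$ of cardinality $k$ is assigned probability $\prod_{\ell\in E}Q_{j\ell}$. For $k\ge2$ these products do not sum to one, and $\mu_{R_j}$ is their normalization. Equivalently, we make $k$ independent draws from $Q_j$ and condition on their being distinct.

The user clicks on at most one entry. With intent $i$, she clicks on $\ell\in E$ with probability $r_{i\ell}\ge0$, where $r_i(E)\le1$ for every list. The model of [14] is the *exact-match* case, in which $r$ is the identity matrix. Precision at $k$ corresponds to $r_{i\ell}=1/k$ for the entities relevant to intent $i$, and zero for the others.

Put $p_{j\ell}=\sum_i\pi_iP_{ij}r_{i\ell}$, and call $\ell$ *relevant* to query $j$ if $p_{j\ell}>0$. The common payoff is the probability of a click:
$$u(P,R)=\sum_j u_j,\qquad u_j=p_j\cdot\rho(R_j).\tag{2}$$
Let $\mathrm{OPT}(p)=\max_{|E|=k}p(E)$. The largest payoff that any choice of lists can earn against $P$ is $u^*(P)=\sum_j\mathrm{OPT}(p_j)$.

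## 4 An Adaptation Mechanism

We ask three questions about a learning rule for this game:

i. Does each interaction improve the payoff in expectation?

ii. Does the payoff converge, and how fast?

iii. How does its limit compare with $u^*$?

We consider the following mechanism, with three choices for its reinforcement step. Here $\mathcal F_t$ is the history before round $t$, and $P(t)$ is $\mathcal F_t$-measurable.

a. Start from a deterministic positive matrix $R(0)$.

b. In each round $t=0,1,\dots$:

   i. The user draws an intent $i$ from $\pi$ and a query $j$ from row $i$ of $P(t)$.

   ii. The database returns a list $E$ drawn from $\mu_{R_j(t)}$.

   iii. Without a click, $R$ is unchanged. After a click on $\ell$, the database applies its rule:

   - **List rule:** add $1$ to $R_{j\ell'}$ for every $\ell'\in E$.
   - **Click rule:** add $1$ to $R_{j\ell}$.
   - **Balanced rule:** add $1/(1-\sigma_\ell(R_j))$ to $R_{j\ell}$.

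Some comments follow.

- The list rule is the mechanism of [14], and the click rule is the variant mentioned there. For $k=1$ we have $\sigma=0$, so all three rules coincide.
- The balanced rule needs no knowledge of $\pi$, $P$, or $r$. By (1) and the recursion $e_s(x)=e_s(x_{-\ell})+x_\ell e_{s-1}(x_{-\ell})$, its increment takes $O(mk)$ arithmetic operations.
- We call the user *reinforcing* if she changes her strategy only as follows. After a click with intent $i$ and query $j$, she multiplies row $i$ of $P$ by $1-\alpha_i(t)$ and adds $\alpha_i(t)$ to $P_{ij}$. The steps $\alpha_i(t)\in[0,1]$ may be any $\mathcal F_t$-measurable numbers.
- A fixed user has $\alpha_i=0$. A Roth–Erev user with total weight $S_i$ for intent $i$ has $\alpha_i=1/(S_i+1)$. Setting $\alpha_i=0$ in selected rounds gives a user on a slower time scale.

## 5 Analysis of the Learning Rules

Write $u(t)=u(P(t),R(t))$, and similarly $u_j(t)$. We often omit the time $t$ and mark time $t+1$ by a superscript $+$.

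### 5.1 Improvement Under the Balanced Rule

Raising one weight mixes the list distribution with one of its conditional distributions. Let $C(x)$ be the covariance matrix of the indicator vector of a list drawn from $\mu_x$.

**Lemma 5.1** *Let $x>0$, and obtain $x^+$ by adding $\delta\ge0$ to $x_\ell$. Then*
$$\mu_{x^+}=(1-\theta)\mu_x+\theta\,\mu_x(\,\cdot\mid\ell\in E),\qquad \theta=\frac{\delta(1-\sigma_\ell)}{W+\delta(1-\sigma_\ell)}.$$
*Consequently, for every $h\in\mathbb R^m$,*
$$h\cdot\rho(x^+)-h\cdot\rho(x)=\theta\,\frac{(C(x)h)_\ell}{\rho_\ell(x)}.\tag{3}$$

**Proof:** A list containing $\ell$ gains weight $\delta x^{E\setminus\{\ell\}}$, and the other lists gain nothing. The added weights are proportional to $\mu_x(\cdot\mid\ell\in E)$. Their total is $\delta e_{k-1}(x_{-\ell})$, while the old total is $e_k(x)$. With (1), this gives the first claim. The second follows because conditioning on $\ell\in E$ changes the mean of $h(E)$ by $\mathrm{Cov}(h(E),1_{\ell\in E})/\rho_\ell$. □

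Under the balanced rule, $\theta=1/(W+1)$ whichever entity is clicked. This leads to our main theorem.

**Theorem 5.2** *Let $1\le k<m$. Under the balanced rule, with any reinforcing user, $\{u(t)\}$ is a submartingale. More precisely, put*
$$C_j=C(R_j),\quad \theta_j=\frac1{W(R_j)+1},\quad v_{ij}=r_i\cdot\rho(R_j),\quad \bar v_i=\sum_jP_{ij}v_{ij}.$$
*Then*
$$\begin{aligned}\mathbb E(u^+\mid\mathcal F_t)-u={}&\sum_j\theta_j\,p_j^{\top}C_jp_j+\sum_{i,j}\pi_i^2\alpha_iP_{ij}(v_{ij}-\bar v_i)^2\\&+\sum_{i,j}\pi_i^2\alpha_i\theta_jP_{ij}(1-P_{ij})\,r_i^{\top}C_jr_i.\end{aligned}\tag{4}$$

**Proof:** Write $\rho_{j\ell}=\rho_\ell(R_j)$. A round with intent $i$, query $j$, and a click on $\ell$ has conditional probability $\pi_iP_{ij}\rho_{j\ell}r_{i\ell}$. It changes only row $i$ of $P$ and column $j$ of $v$. Since $u=\sum_{i,j}\pi_iP_{ij}v_{ij}$ is bilinear in $(P,v)$, equation (3) gives
$$u^+-u=\theta_j\frac{(C_jp_j)_\ell}{\rho_{j\ell}}+\pi_i\alpha_i(v_{ij}-\bar v_i)+\pi_i\alpha_i(1-P_{ij})\,\theta_j\frac{(C_jr_i)_\ell}{\rho_{j\ell}}.$$
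The three terms come from the change of $v$, the change of $P$, and their product.

Multiply by $\pi_iP_{ij}\rho_{j\ell}r_{i\ell}$ and sum over $i,j,\ell$. The first and third terms give the first and third sums in (4). For the second, use $\sum_\ell\rho_{j\ell}r_{i\ell}=v_{ij}$ and
$$\sum_jP_{ij}v_{ij}(v_{ij}-\bar v_i)=\sum_jP_{ij}(v_{ij}-\bar v_i)^2.$$
Covariance matrices are positive semidefinite, so all terms in (4) are nonnegative. □

**Corollary 5.3** *Under the assumptions of Theorem 5.2, $u(t)$ converges almost surely.*

**Proof:** It is a submartingale with values in $[0,1]$. □

The form of the increment is also necessary.

**Proposition 5.4** *Consider the exact-match model with one query and weights $x>0$. Suppose a click on $\ell$ adds $\delta_\ell\ge0$ to $x_\ell$ and changes nothing else, where $\delta$ does not depend on the prior. The expected change in payoff is nonnegative for every prior if and only if $\delta_\ell(1-\sigma_\ell(x))$ does not depend on $\ell$.*

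**Proof:** Let $\theta_\ell$ be the mixing coefficient of Lemma 5.1 for a click on $\ell$. The stated condition says that the vector $\theta$ is constant. By (3), the expected change is $\sum_\ell\pi_\ell\theta_\ell(C\pi)_\ell$, which is nonnegative for constant $\theta$.

Conversely, take $\pi=\mathbf 1/m+\eta h$ with $h\cdot\mathbf 1=0$. Since $C\mathbf 1=0$, the expected change is $(\eta/m)\,\theta^{\top}Ch+O(\eta^2)$. Both signs of $\eta$ are allowed, so $\theta^{\top}Ch=0$. This also holds for $h=\mathbf 1$, and hence $\theta^\top C\theta=0$. Thus $\theta(E)$ is the same for all lists. Comparing lists that differ in one entry shows that $\theta$ is constant. □

### 5.2 The Limit and the Rate of the Balanced Rule

Fix a query and drop its index, so that $R$ and $p$ are now vectors. Let $\chi_\ell(t)$ indicate that round $t$ has this query and a click on $\ell$. Such a click multiplies $R_\ell$ by $1+\varepsilon_\ell$, where, by (1),
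$$\varepsilon_\ell=\frac1{R_\ell(1-\sigma_\ell)}=\frac1{W\rho_\ell}.$$
Therefore
$$\log\frac{R_\ell(t)}{R_\ell(0)}=\sum_{s<t}\chi_\ell(s)\log(1+\varepsilon_\ell(s)),\qquad \mathbb E(\chi_\ell\varepsilon_\ell\mid\mathcal F_t)=\frac{p_\ell(t)}{W(t)}.\tag{5}$$
Define $\tau(t)=\sum_{s<t}1/W(s)$.

**Lemma 5.5** *We have $\varepsilon_\ell\le1/R_\ell+1/W$. After a click on $\ell$,*
$$W^+-W=\frac{1-\sigma_\ell/\rho_\ell}{1+\sigma_\ell\varepsilon_\ell}\in[0,1].\tag{6}$$
*In particular, the $\varepsilon_\ell$ are uniformly bounded and $\tau(t)\to\infty$. If at least $k$ weights tend to infinity, then $W(t)\to\infty$.*

**Proof:** The first claim follows from $\varepsilon_\ell=1/R_\ell+\sigma_\ell\varepsilon_\ell$ and $\sigma_\ell\varepsilon_\ell\le\rho_\ell\varepsilon_\ell=1/W$. The click multiplies $e_k$ by $1+1/W$ and $e_{k-1}$ by $1+\sigma_\ell\varepsilon_\ell$, which gives (6). Hence $W(0)\le W(t)\le W(0)+t$, while the weights never decrease. Finally, if $k$ weights are at least $z$, Lemma 3.1(a) gives $W\ge z^k/(kz^{k-1})=z/k$. □

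**Theorem 5.6** *Under the balanced rule, let $\{P(t)\}$ be any adapted sequence of user strategies. Almost surely on the event that $P(t)$ has a limit $P(\infty)$, we have $u(t)\to u^*(P(\infty))$.*

**Proof:** Work on this event. For the fixed query, let $p=\lim p(t)$ and $N=\{\ell:p_\ell>0\}$. By (5) and (F1),
$$\sum_{s<t}\chi_\ell(s)\varepsilon_\ell(s)=(p_\ell+o(1))\,\tau(t).$$
The $\varepsilon_\ell$ are bounded, and $\varepsilon/(1+\varepsilon)\le\log(1+\varepsilon)\le\varepsilon$. Hence
$$\log R_\ell=o(\tau)\quad(\ell\notin N),\qquad \liminf\frac{\log R_\ell}{\tau}>0\quad(\ell\in N).\tag{7}$$

Suppose $|N|<k$. A list $E$ with $p(E)<\mathrm{OPT}(p)$ omits some $\ell\in N$ and contains some $\ell'\notin N$. Comparing it with the list in which $\ell$ replaces $\ell'$ gives
$$\mu_R(E)\le R_{\ell'}/R_\ell\le e^{-c\tau(t)}\tag{8}$$
for some $c>0$ and all large $t$.

Suppose $|N|\ge k$. By (7) and Lemma 5.5, $W\to\infty$ and $\varepsilon_\ell\to0$ for $\ell\in N$. Thus $\log R_\ell=(p_\ell+o(1))\tau$ for every $\ell$. Comparing a list $E$ with an optimal list gives
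$$\mu_R(E)\le\exp\big(-(\mathrm{OPT}(p)-p(E)+o(1))\,\tau\big).$$

In both cases, the probability of each suboptimal list tends to zero. Summing over the queries proves the theorem. □

If $p$ is a constant vector, every list is optimal. In all other cases, a fixed user gives the following rate.

**Theorem 5.7** *Consider the balanced rule, a fixed user, and a query whose vector $p$ is not constant. Let $a$ be the $k$th largest entry of $p$, and let $\Delta$ be the smallest positive value of $\mathrm{OPT}(p)-p(E)$ over lists. Put $D(t)=\mathrm{OPT}(p)-p\cdot\rho(R(t))$. Almost surely:*

*(a) If $a>0$, then $t^{\Delta/a}D(t)$ and each $t^{-p_\ell/a}R_\ell(t)$ have finite positive limits.*

*(b) If $a=0$, then $\limsup t^{-1}\log D(t)<0$.*

**Proof:** Let $N$ be the support of $p$. Weights outside $N$ never change, so (1) gives
$$\rho_\ell\le R_\ell(0)/W\qquad(\ell\notin N).\tag{9}$$
If $a=0$, then $|N|<k$ and $\sum_{\ell\notin N}\rho_\ell\ge1$. Hence $W$ is bounded and $\tau$ grows linearly. Now (8) proves (b).

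Let $a>0$. Then $W\to\infty$, by the preceding proof. From (6),
$$\mathbb E(W^+-W\mid\mathcal F_t)\ge\frac1{1+1/W}\sum_\ell p_\ell(\rho_\ell-\sigma_\ell).$$
The numbers $\rho_\ell-\sigma_\ell$ are nonnegative and sum to one. By (9), those outside $N$ tend to zero. So (F1) yields $\liminf W(t)/t\ge\min_{\ell\in N}p_\ell>0$.

Each click raises its weight by at least one, so $\sum_t\chi_\ell/R_\ell^2<\infty$. Lemma 5.5 then gives
$$\sum_t\chi_\ell\varepsilon_\ell^2\le2\sum_t\frac{\chi_\ell}{R_\ell^2}+2\sum_t\frac1{W^2}<\infty.$$
By (F1), $\sum_t\mathbb E(\chi_\ell\varepsilon_\ell^2\mid\mathcal F_t)$ is also finite. By (F2), the martingale $\sum_{s<t}(\chi_\ell\varepsilon_\ell-p_\ell/W)$ converges. Since $|\log(1+\varepsilon)-\varepsilon|\le\varepsilon^2/2$, equation (5) shows that
$$R_\ell(t)\,e^{-p_\ell\tau(t)}\to\xi_\ell\in(0,\infty).\tag{10}$$

Let $O_s$ be the sum of the $s$ largest entries of $p$. By (10), $e_s(R)e^{-O_s\tau}$ has a finite positive limit. As $O_k-O_{k-1}=a$, we obtain $We^{-a\tau}\to\kappa\in(0,\infty)$. Therefore
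$$e^{a\tau(t+1)}-e^{a\tau(t)}=e^{a\tau(t)}\big(e^{a/W(t)}-1\big)\to a/\kappa,$$
and $e^{a\tau(t)}\sim at/\kappa$. With (10), this proves the claim about the weights.

It follows that $t^{(\mathrm{OPT}(p)-p(E))/a}\mu_R(E)$ has a finite positive limit for every list $E$. The claim about $D=\sum_E(\mathrm{OPT}(p)-p(E))\mu_R(E)$ follows. □

### 5.3 Convergence of the List and Click Rules

From now on the user is fixed. The list rule is governed by the polynomial
$$F_p(x)=\sum_{|E|=k}p(E)\,x^E=e_k(x)\;\big(p\cdot\rho(x)\big).$$

**Lemma 5.8** *If $p\ge0$ and $p\ne0$, then $\log F_p$ is concave on the positive orthant. In particular, so is $\log e_k$.*

**Proof:** The case $k=1$ is clear. For $k\ge2$ we use a criterion of Brändén and Huh [5, Theorems 2.25 and 2.30]. A multi-affine homogeneous polynomial of degree $k$ with nonnegative coefficients is log-concave on the positive orthant if:

- its support is the set of bases of a matroid, and
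- each partial derivative of order $k-2$ has a Hessian with at most one positive eigenvalue.

The support of $F_p$ consists of the lists that meet the support $N$ of $p$. Take two such lists $E,E'$ and $i\in E\setminus E'$. If $E\setminus\{i\}$ meets $N$, any element of $E'\setminus E$ can replace $i$. Otherwise, any element of $E'\cap N$ can. This is the basis exchange property.

Differentiate $F_p$ in the variables of a set $S$ of size $k-2$, and put $q_\ell=p_\ell+p(S)/2$ for $\ell\notin S$. On the remaining variables, the Hessian has quadratic form $2(q\cdot h)(\mathbf 1\cdot h)-2\sum_\ell q_\ell h_\ell^2$. This is nonpositive on the hyperplane $\mathbf 1\cdot h=0$, which gives the second condition. Finally, $F_{\mathbf 1}=ke_k$. □

The next lemma covers both rules. It does not require a unique maximizer.

**Lemma 5.9** *Let $G$ be a homogeneous polynomial of degree $k$ with nonnegative coefficients that is log-concave on the positive orthant. Let $N\subseteq[m]$, let $c_\ell>0$ for $\ell\in N$, and suppose that $G$ has a positive maximum $G^*$ on*
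$$K=\Big\{y\ge0:\ y_\ell=0\text{ for }\ell\notin N,\ \sum_{\ell\in N}c_\ell y_\ell=1\Big\}.$$
*Let $X(t)$ be adapted, with $X(0)>0$ deterministic. Suppose its coordinates outside $N$ are constant. Suppose also that each coordinate in $N$ increases by zero or one at each step, with*
$$c_\ell\,\mathbb P(X_\ell^+=X_\ell+1\mid\mathcal F_t)=X_\ell\,\partial_\ell\log G(X).$$
*Put $Z=\sum_{\ell\in N}c_\ell X_\ell$. Then $y(t)=X(t)/Z(t)$ converges almost surely to a maximizer of $G$ on $K$.*

**Proof:** Let $G_0$ be the total value at $X$ of the terms of $G$ with no variable in $N$. It is constant in time, and $G_0<G(X(0))$ because $G^*>0$. Counting the degree of each term in the variables of $N$ gives
$$0<1-\frac{G_0}{G(X(0))}\le\mathbb E(Z^+-Z\mid\mathcal F_t)\le k.$$
By (F1), $Z$ grows linearly. Hence $\sum1/Z=\infty$ and $\sum1/Z^2<\infty$ almost surely.

Let $\psi$ be the digamma function. It satisfies $\psi(s+1)-\psi(s)=1/s$ and $\psi(s)<\log s$, and $\log s-\psi(s)\to0$ as $s\to\infty$. Let $M$ be the set of maximizers. For $z\in M$, define
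$$L_z=\log Z-\sum_{\ell\in N}c_\ell z_\ell\,\psi(X_\ell),\qquad H_z(y)=-\sum_{\ell:z_\ell>0}c_\ell z_\ell\log y_\ell.$$
The difference $H_z(y)-H_z(z)$ is the relative entropy of the probability vector $(c_\ell z_\ell)_{\ell\in N}$ with respect to $(c_\ell y_\ell)_{\ell\in N}$. Thus
$$L_z\ge H_z(y)\ge H_z(z).\tag{11}$$
Homogeneity, Euler's identity, and concavity give
$$\begin{aligned}\mathbb E(L_z^+-L_z\mid\mathcal F_t)&\le\frac kZ-z\cdot\nabla\log G(X)\\&=\frac{(y-z)\cdot\nabla\log G(y)}Z\le\frac{\log G(y)-\log G^*}Z.\end{aligned}$$

The point $y$ is within $O(1/Z)$ of $K$. So there is a constant $B$ with $g:=\log G^*-\log G(y)+B/Z\ge0$. The drift above is at most $-g/Z+B/Z^2$. By (F3), $L_z$ converges and $\sum g/Z<\infty$. Since $\sum1/Z=\infty$, some subsequence of $y(t)$ tends to a point $z^\circ\in M$.

The function $L_z$ is affine in $z$, and $M$ lies in the affine hull of finitely many of its points. Hence, almost surely, $L_z$ converges for all $z\in M$ at once, including the random point $z^\circ$. Along the subsequence, $X_\ell\to\infty$ whenever $z_\ell^\circ>0$. So the limit of $L_{z^\circ}$ is $H_{z^\circ}(z^\circ)$. By (11), the relative entropy tends to zero along the whole sequence. Therefore $y(t)\to z^\circ$. □

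**Theorem 5.10** *For a fixed user and $1\le k<m$, the payoff converges almost surely under the list rule and under the click rule. More precisely, consider a query $j$ with $p=p_j\ne0$, and let $N$ be the support of $p$. Almost surely:*

*(a) Under the list rule, $Q_j(t)$ converges to a maximizer of $F_p$ on the probability simplex.*

*(b) Under the click rule with $|N|\ge k$, $Q_j(t)$ converges to the normalization of a maximizer of $e_k$ on*
$$K_p=\Big\{y\ge0:\ y_\ell=0\text{ for }\ell\notin N,\ \sum_{\ell\in N}y_\ell/p_\ell=1\Big\}.$$

*(c) Under the click rule with $|N|<k$, we have $u_j(t)\to\mathrm{OPT}(p)$.*

**Proof:** Write $R$ for $R_j$. Under the list rule, $R$ is a Markov chain that leaves each state with positive probability, so it jumps infinitely often. At a jump, list $E$ is reinforced with probability $p(E)R^E/F_p(R)$. Hence $R_\ell$ increases with probability $R_\ell\partial_\ell\log F_p(R)$. Apply Lemma 5.9 to the jump chain, with $G=F_p$ and with $c_\ell=1$ on all of $[m]$. This proves (a).

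Under the click rule, $R_\ell$ increases with probability $p_\ell\rho_\ell=p_\ell R_\ell\partial_\ell\log e_k(R)$ in each round. Lemma 5.9 with $G=e_k$ and $c_\ell=1/p_\ell$ proves (b).

In both cases the limit has at least $k$ positive coordinates. So $\rho$ is continuous there, and $u_j(t)$ converges.

For (c), equation (1) and $\sigma\le\rho$ give
$$\rho_\ell\ge\frac{R_\ell}{R_\ell+W},\qquad W\le\sum_iR_i\le\sum_iR_i(0)+t.$$
Thus $\sum_t\rho_\ell=\infty$, and (F1) shows that every weight in $N$ tends to infinity. The other weights are constant, so the first inequality of (8) proves (c). Queries with $p_j=0$ contribute nothing to the payoff. □

**Corollary 5.11** *Let $2\le k<m$. In the exact-match model with one query, there are a prior and a positive stochastic vector $R(0)$ such that $\lim u(t)<u(0)$ almost surely, under both the list rule and the click rule. In particular, neither payoff is a submartingale.*

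**Proof:** For the uniform prior, both optimization problems in Theorem 5.10 amount to maximizing $e_k$ with a fixed sum of coordinates. By Maclaurin's inequality, the only maximizer has equal coordinates. By compactness, all maximizers of both problems are strictly positive when $\pi$ is sufficiently close to uniform.

Fix such a $\pi$ that is not uniform. Some list is suboptimal, and every maximizer gives it positive probability. The sets of maximizers are compact, so their payoffs are at most $\mathrm{OPT}(\pi)-\eta$ for some $\eta>0$. Choose $R(0)$ so close to the uniform distribution on an optimal list that $u(0)>\mathrm{OPT}(\pi)-\eta$. A bounded submartingale would satisfy $\mathbb E\lim u(t)\ge u(0)$. □

### 5.4 Efficiency of the List and Click Rules

We now compare these limits with the optimum. Write $U=\lim u_j(t)$ for a query with vector $p\ne0$.

**Theorem 5.12** *For a fixed user, the click rule satisfies $U\ge\frac34\mathrm{OPT}(p)$ almost surely.*

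**Proof:** Only case (b) of Theorem 5.10 needs an argument. Evaluate $\rho$ and $\sigma$ at the limiting maximizer $y$. We have $\partial_\ell e_k=e_{k-1}(1-\sigma_\ell)$. So the first-order conditions give a number $\lambda\ge0$ with
$$p_\ell(1-\sigma_\ell)\le\lambda\quad\text{for all }\ell,\qquad\text{with equality if }y_\ell>0.\tag{12}$$
Let $T$ be an optimal list. Since $\rho\ge\sigma$, and $\rho_\ell=0$ when $y_\ell=0$,
$$U=k\lambda+\sum_\ell p_\ell\sigma_\ell\rho_\ell\ge\sum_{\ell\in T}p_\ell(1-\sigma_\ell+\sigma_\ell^2)\ge\tfrac34\,p(T).\qquad\square$$

For the list rule, we determine $U$ up to an absolute constant factor for every $p$. Let $b=\frac km\sum_\ell p_\ell$, the payoff of a uniformly random list. Let $\|p\|_*$ be the Euclidean norm of the $\min(k^2,m)$ largest entries of $p$.

**Theorem 5.13** *For a fixed user and $2\le k<m$, the list rule satisfies, almost surely,*
$$\max\Big\{b,\ \frac{\|p\|_*}3,\ \frac{\mathrm{OPT}(p)}{\sqrt k+2}\Big\}\le U\le b+\min\Big\{3\|p\|_*,\ \sqrt{\tfrac k{k-1}}\,\|p\|_2\Big\}.$$

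**Proof:** Let $x$ be the limiting maximizer of $F_p$ on the simplex, and evaluate $\rho$ and $\sigma$ at $x$. Note that $U>0$.

*Ordering.* Exchanging $x_i$ and $x_\ell$ lowers $F_p$ by $(p_i-p_\ell)(x_i-x_\ell)e_{k-1}(z)$, where $z$ is $x$ with both coordinates set to zero. If $e_{k-1}(z)>0$, maximality gives $(p_i-p_\ell)(x_i-x_\ell)\ge0$. Otherwise $x$ has exactly $k$ positive coordinates, including $i$ and $\ell$. On that face $F_p$ is a multiple of their product, so $x_i=x_\ell$.

Thus $p$ is ordered like $x$. By Lemma 3.1(b), it is also ordered like $\rho$, and Chebyshev's sum inequality gives $U\ge b$. With $w=p\cdot\sigma$, Lemma 3.1 further gives
$$\tfrac{k-1}k\,U\le w\le U.\tag{13}$$

*First-order conditions.* Let $S$ have law $\mu^{k-1}_x$, and put
$$d_\ell=\frac{\partial_\ell F_p(x)}{e_{k-1}(x)}=\mathbb E\big[(p_\ell+p(S))\,1_{\ell\notin S}\big].$$
Maximality and Euler's identity give $\partial_\ell F_p\le kF_p$. Summing (1) over $\ell$ gives $kW=1-x\cdot\sigma$. Hence
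$$d_\ell\le kWU=U(1-x\cdot\sigma).\tag{14}$$

*Lower bounds.* Conditioning on $\ell\notin S$ amounts to setting $x_\ell=0$. By Lemma 3.1(a), this does not lower the other inclusion probabilities. So $d_\ell\ge(1-\sigma_\ell)(p_\ell+w-p_\ell\sigma_\ell)$. With (13) and (14), we obtain
$$p_\ell(1-\sigma_\ell)^2\le U-w+\sigma_\ell w\le U/k+\sigma_\ell U.$$
Multiplying by $p_\ell$ and summing over any set $T$ yields
$$\sum_{\ell\in T}p_\ell^2(1-\sigma_\ell)^2\le\frac{U\,p(T)}k+U^2.\tag{15}$$

First let $T$ be an optimal list. Then $\sum_{\ell\in T}p_\ell(1-\sigma_\ell)\ge\mathrm{OPT}(p)-U\ge0$. By Cauchy–Schwarz and (15), the ratio $\beta=\mathrm{OPT}(p)/U$ satisfies $(\beta-1)^2\le\beta+k$. Equivalently, $(\beta-2)^2+\beta-3\le k$, which rules out $\beta>\sqrt k+2$.

Next let $T$ index the entries that define $\|p\|_*$. Then $p(T)\le k\|p\|_*$. By the triangle inequality, the square root of the left side of (15) is at least $\|p\|_*-w\ge\|p\|_*-U$. If $\|p\|_*\ge U$, it follows that $(\|p\|_*-U)^2\le U\|p\|_*+U^2$. In either case, $\|p\|_*\le3U$.

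*Upper bounds.* The definition of $d_\ell$ gives $\sum_\ell d_\ell=\sum_\ell p_\ell+(m-k)w\ge(m-k)w$. Averaging (14) and using (13), we get
$$x\cdot\sigma\le1-\Big(1-\frac km\Big)\frac{k-1}k=\frac1k+\frac{k-1}m.$$
Since $\rho^1=x$, Lemma 3.1(b) with $h=\sigma$ and then with $h=\rho$ gives
$$x\cdot\sigma\ge\frac{\rho\cdot\sigma}k\ge\frac{k-1}{k^2}\,\|\rho\|_2^2.$$
Therefore
$$\Big\|\rho-\frac km\mathbf 1\Big\|_2^2=\|\rho\|_2^2-\frac{k^2}m\le\frac k{k-1}.\tag{16}$$

Now $U-b=p\cdot(\rho-\frac km\mathbf 1)$, so Cauchy–Schwarz gives the bound with $\|p\|_2$. For the other bound, the entries that define $\|p\|_*$ contribute at most $\sqrt2\,\|p\|_*$ to this inner product. Each remaining entry of $p$ is at most $\|p\|_*/k$. Since $\rho$ sums to $k$, these entries contribute at most $\|p\|_*$. □

Inequality (16) explains the weakness of the list rule. The quantity $\|\rho\|_2^2$ is the expected overlap of two independent answers to the same query. In the limit, it exceeds the overlap of two uniformly random lists by at most two entities, however long the lists are.

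**Corollary 5.14** *For each rule and $k\ge2$, let $\gamma_k$ be the largest constant such that $\lim u(t)\ge\gamma_k\,u^*(P)$ almost surely in every instance with a fixed user and lists of length $k$. Then*
$$\frac34\le\gamma_k^{\mathrm{click}}\le\frac34+\frac1{2k},\qquad \frac1{\sqrt k+2}\le\gamma_k^{\mathrm{list}}\le\frac1{\sqrt{k-1}},\qquad \gamma_k^{\mathrm{balanced}}=1.$$

**Proof:** The lower bounds follow by summing Theorems 5.12 and 5.13 over the queries. The last equality is Theorem 5.6. For the upper bounds we use the exact-match model with one query.

For the click rule, give prior probability $2q$ to each member of a list $T$, and $q$ to each of the other $m'=m-k$ entities. Averaging (12) outside $T$ gives $\lambda\ge q(1-k/m')$. For $\ell\in T$, either $\sigma_\ell=0$ or
$$\sigma_\ell=1-\frac{\lambda}{2q}\le\frac12+\frac k{2m'}.$$
Since $\rho-\sigma$ is nonnegative and sums to one, $\rho(T)\le\sigma(T)+1$. Hence
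$$\frac U{\mathrm{OPT}(\pi)}=\frac{k+\rho(T)}{2k}\le\frac34+\frac1{2k}+\frac k{4m'}.$$
Now let $m\to\infty$.

For the list rule, let $\pi$ approach the uniform distribution on one list. Then $b=k/m$, $\mathrm{OPT}(\pi)\to1$, and $\|\pi\|_2\to1/\sqrt k$. Theorem 5.13 gives $\gamma_k^{\mathrm{list}}\le k/m+1/\sqrt{k-1}$. Again let $m\to\infty$. □

## 6 Conclusion & Future Work

We extended the submartingale theorem of [14] to product sampling of lists of any length and to users who reinforce their queries. The extension requires a different increment, and the resulting rule learns optimal lists whenever the user's strategy converges. For a fixed user, the two original rules also converge. For long lists, their worst-case limits are about $3/4$ and $1/\sqrt k$ of the optimum.

When both players learn, we proved convergence of the payoff under the balanced rule, but not of the user's strategy. That question remains open for $k\ge2$, as does the behavior of the original rules against a learning user. Other sampling schemes, and click probabilities that depend on the position in the list, are also natural next steps.
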